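# The Value of Watching a Cascade: Tight Adaptivity Gaps under Full Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner introduces an idea to $n$ areas, one at a time. An area copies the majority of all earlier decisions if that majority's lead reaches its known threshold. Otherwise it acts on an independent random preference. Hajiaghayi, Mahini and Sawant studied fixed and adaptive schedules in this full propagation setting. We ask how many adopters the planner loses by fixing her schedule in advance. For societies with at most $n$ areas and at most $\tau\ge2$ types, we prove that the largest ratio between the optimal adaptive and non-adaptive expected numbers of adopters is
$$\Theta\big(\min\{\tau\sqrt{\log n},\ \log n\}\big).$$
Thus two types already make the ratio unbounded, while no choice of thresholds and probabilities makes it more than logarithmic. A polynomial-time algorithm finds a fixed schedule attaining the upper bound, for any number of types.

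## 1 Introduction

A campaign that moves from region to region can be run in two ways. Its itinerary can be booked beforehand, or each stop can be chosen after the previous reactions are known. The second way is harder to organize, so it is natural to ask what it gains.

We study this question in the model of Hajiaghayi, Mahini and Sawant [11]. Area $i$ has a positive integer *threshold* $c_i$ and an *initial acceptance probability* $p_i$. The pair $(p_i,c_i)$ is its *type*, and the planner knows it. Every area sees the *lead* $I$, which is the number of earlier acceptances minus the number of earlier rejections. Area $i$ accepts if $I\ge c_i$ and rejects if $I\le-c_i$. Otherwise it accepts with probability $p_i$, independently of the past.

A *non-adaptive* spreading strategy is a permutation of the areas. An *adaptive* strategy chooses each area using the earlier decisions. The *value* of a strategy is its expected number of adopters. The *adaptivity gap* of a society is the best adaptive value divided by the best non-adaptive value.

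For example, take three areas of type $(\frac12,n)$ and $n-3$ areas of type $(0,1)$. An adaptive planner visits the first three until the lead is positive, and then wins all the others. She succeeds with probability $\frac58$. Under a fixed order, each area accepts with probability at most $\frac12$, since raising every $p_i$ to $\frac12$ makes the process symmetric. Such advantages could conceivably multiply across many thresholds and produce a polynomial gap. We show that they do not.

### 1.1 Related Work

The decision rule comes from Arthur [1], and chain reactions through increasing thresholds go back to Granovetter [9]. Chierichetti, Kleinberg and Panconesi [6] introduced the scheduling problem on arbitrary graphs with one type. Cao, Chen and Wang [5] considered negative externalities.

Martin, Schoenebeck and Wellman [12] proved that with a common probability $p<\frac12$, a fixed order wins at most a $p$ fraction of any graph in expectation. Combining this with a construction from [6], they obtained graphs where adaptive scheduling wins almost everybody and fixed orders win almost nobody. These separations depend on the network, since with one type all schedules on a complete graph are equivalent.

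The closest work is [11], which allows several types. It shows that an optimal fixed order may need an unbounded number of switches between two types. It also gives dynamic programs that evaluate a fixed order in polynomial time and find an optimal adaptive strategy in time $O(n^{\tau+1})$. It does not bound the gap between the two optima. We know of no earlier tight bound on that gap, or of a polynomial-time logarithmic approximation for arbitrarily many types.

Adaptivity gaps have been studied for stochastic knapsack [7] and for submodular and related probing objectives [2, 4, 10]. Those results do not cover our objective, which depends on the order and can jump when a threshold is crossed. We use several classical tools: greedy dominance in matroids [8], exponential tilting with a local correction as in Bahadur and Rao [3], and mixtures of likelihood ratios as in Robbins [14].

### 1.2 Our Results

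All our results concern the full propagation setting. We first show that a fixed order is never far from the adaptive optimum.

**Theorem 1.** *There is a polynomial-time algorithm that, given a society with $n\ge2$ areas and $\tau$ types, outputs a non-adaptive strategy whose value is within a factor $O(\min\{\tau\sqrt{\log n},\log n\})$ of the best adaptive value.*

Neither the exponent of the running time nor the hidden constant depends on $\tau$, the thresholds or the probabilities. In particular, the algorithm is an $O(\log n)$-approximation for both the adaptive and the non-adaptive scheduling problem.

The guarantee against the adaptive optimum is tight in both parameters.

**Theorem 2.** *For all $n,\tau\ge2$ there is a society with at most $n$ areas and at most $\tau$ types whose adaptivity gap is $\Omega(\min\{\tau\sqrt{\log n},\log n\})$.*

The two factors reflect two uses of observation. An adaptive planner chooses *when* to start a chain reaction, which is worth $\sqrt{\log n}$. She also chooses *which* chain reaction to attempt. The number of usefully different attempts is limited by $\tau$ and also by $O(\sqrt{\log n})$.

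We prove Theorem 2 in Section 3 and Theorem 1 in Section 4. Four supporting lemmas are proved in Appendix A.

## 2 Notation and Preliminaries

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The logarithm $\log$ has base 2, $[k]=\{1,\dots,k\}$, and $\equiv$ denotes equal parity. Number the areas so that $c_1\le\dots\le c_n$. Let $Y$ be the number of adopters and $\mathrm{OPT}$ the best adaptive value.

Area $i$ *follows* if it sees $I\ge c_i$, is *blocked* if it sees $I\le -c_i$, and is *free* otherwise. It holds an independent *coin* $\xi_i\in\{-1,1\}$ with $\Pr(\xi_i=1)=p_i$, which gives its decision when it is free. Put $q_i=1-p_i$ and $S_A=\sum_{i\in A}\xi_i$.

A strategy is *eager* if it schedules the lowest-numbered remaining area whenever that area would follow. Once the lead of an eager strategy attains $x$, all remaining areas with threshold at most $x$ follow immediately. Hence **an area can follow at lead $x$ only when the lead equals $x$ for the first time**.

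**Lemma 1.** *Some deterministic eager strategy is optimal.*

For $0<p_i<1$ and $\theta\ge0$, put $\beta_i=\ln(q_i/p_i)$ and
$$\psi_i(\theta)=\ln(p_ie^\theta+q_ie^{-\theta})=\ln\cosh(\theta-\beta_i/2)-\ln\cosh(\beta_i/2).\tag{1}$$
*Tilting* coin $i$ by $\theta$ multiplies the probability of $\xi_i=\pm1$ by $e^{\pm\theta-\psi_i(\theta)}$. The tilted coin has mean $\psi_i'(\theta)$ and variance $\psi_i''(\theta)$. Write $\psi_A=\sum_{i\in A}\psi_i$ and $\Psi_A=\sum_{i\in A}\max\{\psi_i,0\}$.

If some coins are tilted, giving a law $Q$, then every history $H$ of a deterministic strategy satisfies
$$\Pr(H)=Q(H)\,e^{\psi_A(\theta)-\theta S_A},\tag{2}$$
where $A$ is the set of tilted areas that were free in $H$. The same identity holds for an outcome of a fixed set $A$ of tilted coins.

A coin is *good* at $\theta>0$ if $\psi_i(\theta)\ge0$, or equivalently $\beta_i\le\theta$. Its tilted mean is then at least $\tanh(\theta/2)$. Put $\bar\theta=\min\{\theta,1\}$ and $D_i(\theta)=\theta\psi_i'(\theta)-\psi_i(\theta)\ge0$.

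**Lemma 2.** *For $\theta>0$:*

*(a) $\theta\bar\theta\,\psi_i''(\theta)\le2e^2D_i(\theta)$;*

*(b) $\bar\theta\,(\psi_i'(\theta)-\psi_i'(0))\le8D_i(\theta)$;*

*(c) if coin $i$ is good at $\theta$, then $\theta\sinh(\theta)\,\psi_i''(\theta)\le8D_i(\theta)$.*

We also use Platonov's local limit theorem (see [13]). If $X$ is a sum of $m$ independent $0/1$ variables with mean $\mu$ and variance $v>0$, and $\varphi$ is the standard normal density, then
$$\big|\sqrt v\,\Pr(X=y)-\varphi((y-\mu)/\sqrt v)\big|\lesssim 1/\sqrt v\qquad(y=0,\dots,m).\tag{3}$$

## 3 A Lower Bound on the Value of Adaptivity

**Proof of Theorem 2.** The gap is always at least 1, so assume that $N=\lfloor\frac15\ln n\rfloor$ is large. For $\tau\ge3$ let $m=\min\{\lfloor(\tau-1)/2\rfloor,\lfloor\sqrt N\rfloor\}$ and $N_0=N$. For $\tau=2$ let $m=1$ and $N_0=0$. Put $R=N_0+8Nm$, and for $j\in[m]$ define
$$\alpha_j=1+\frac j{\sqrt N},\qquad \lambda_j=2N\alpha_j-N_0\ln\cosh\alpha_j,\qquad w_j=\lceil NRe^{\lambda_j}\rceil,\qquad z_j=2N+\sum_{1\le i<j}(w_i+8N).$$
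The society consists of the following classes.

| Class | Size | Probability | Threshold |
|---|---|---|---|
| $C_0$ | $N_0$ | $1/2$ | $z_m+2R$ |
| $C_j$, $j\in[m]$ | $8N$ | $1/(1+e^{\alpha_j})$ | $z_j+2R$ |
| $F_j$, $j\in[m]$ | $w_j$ | $0$ | $z_j$ |

The $C$-classes contain $R$ areas in total. Since $N\le\lambda_j\le4N$, we have $w_j\ge2R$, and there are at most $e^{5N}\le n$ areas. There are at most $\tau$ types. Coins of $C_j$ have $\psi(\alpha_j)=0$.

**An adaptive strategy.** Schedule $C_0$, and choose $j$ if the lead lies in
$$[\,N\tanh\alpha_j-\sqrt N/15,\ N\tanh\alpha_j\,].$$
These intervals are disjoint because $\cosh^22<15$. If $N_0=0$, simply choose $j=1$. Now schedule $C_j$ until the lead is $2N$. All areas so far are free. On success, schedule $F_1,C_1,\dots,F_{j-1},C_{j-1},F_j$, all of which follow.

Tilt the $C$-coins by $\alpha_j$. By (3), $j$ is chosen with probability $\Omega(1)$. The coins of $C_j$ now have mean at least $\tanh\frac12>0.46$, so success follows with probability $1-o(1)$. By (2), the original probability of choosing $j$ and succeeding is $\Omega(e^{-\lambda_j})$. Therefore $\mathrm{OPT}\gtrsim mNR$.

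**An arbitrary fixed order.** Suppose that at most $R$ members of $F_j$ have accepted. Then no area of threshold at least $z_j+2R$ has followed, since the first to do so would see a lead of at most $(z_j-2N)+2R$. Call a member of $C_j$ *early* if it precedes the $R$-th member of $F_j$, and let $n_j$ count these. Early areas never follow.

Suppose that the first member of $F_j$ to accept is its $y$-th member. It sees a lead of at most $(z_j-2N)+R-(y-1)$, so $y\le R$. For each $i<j$, it comes after the $R$-th member of $F_i$. Otherwise at least $R$ areas of $F_i$ would be unscheduled, and the lead would be below $z_j$.

Let $A$ be the members of $C_0\cup C_j\cup\dots\cup C_m$ that precede it. Let $E$ be the early members of $C_1,\dots,C_{j-1}$. These sets depend only on $j$, $y$ and the order. None of their members follows, so
$$z_j\le(z_j-2N-|E|)+S_{A\cup E}-(y-1).$$
Thus $S_{A\cup E}\ge2N+|E|+y-1$. This requires $|A|\ge2N$, so $A$ has at least $N-n_j$ members in classes $C_i$ with $i>j$.

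Tilt $A\cup E$ by $\alpha_j$. Each tilted variance is at least $\cosh^{-2}2$, so by (3) every value of $S_{A\cup E}$ has tilted probability $O(N^{-1/2})$. Coins of $E$ satisfy $\psi(\alpha_j)\le\alpha_j-\frac12$. By (1), coins of $C_i$ with $i>j$ satisfy $\psi(\alpha_j)\le-1/(3\sqrt N)$. Apply (2), and sum the geometric series over the values of $S_{A\cup E}$ and over $y$. This gives
$$\Pr(\text{some member of }F_j\text{ accepts})\lesssim\frac{e^{-\lambda_j}}{\sqrt N}\exp\Big(-\frac12\sum_{i<j}n_i-\frac{\max\{N-n_j,0\}}{3\sqrt N}\Big).$$
The last factor is at most $e^{-\sqrt N/6}$, except possibly for the least $j$ with $n_j\ge N/2$. Hence the order has value
$$O\big(R+R\sqrt N(1+me^{-\sqrt N/6})\big)=O(R\sqrt N).$$
The gap is $\Omega(m\sqrt N)$, as required. ∎

## 4 A Non-adaptive Strategy with a Logarithmic Guarantee

We construct polynomially many orders and select the best one. We then bound separately the followers and the free adopters of an optimal adaptive strategy. Thresholds of at least $n$ are never met, so assume $c_n\le n$.

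### 4.1 The Algorithm

A *target* is a power of two $k\le n$. For a set $A$ of areas, define
$$\ell_k(A)=\max_{j\le k}\big(c_j-|[j-1]\setminus A|\big),\qquad \ell_k=\ell_k(\emptyset).$$
If $A$ has been scheduled and the lead is at least $\ell_k(A)$, then all of $[k]\setminus A$ follows when scheduled in increasing order. Note that $1\le\ell_k\le\ell_k(A)\le c_k$.

A *plan* $(L,K,s)$ consists of an integer $L\ge1$, a nonempty set $K$ of targets, and integer *levels* $s_k\ge\ell_k$ for $k\in K$. A set $A$ is *feasible* if its thresholds are at least $L$ and $\ell_k(A)\le s_k$ for every $k\in K$.

These constraints are upper bounds on the numbers $|A\cap[j]|$, so the feasible sets form a laminar matroid. The plan's *pool* is the greedy basis obtained by scanning areas in non-increasing order of $p_i$, with ties broken by number. We list the pool in this order. By Gale's theorem [8], the pool *dominates* every feasible set: its $v$-th largest probability is at least that of the set, for every $v$ up to the size of the set.

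Let $B_k$ be the pool of the plan $(\ell_k,\{k\},\ell_k)$.

**Lemma 3.** *(a) If $B$ is the pool of $(L,K,s)$, and a target $b$ satisfies $L\le\ell_b$ and $\max K\le b$, then $B_b\subseteq B$.*

*(b) For every set $A$ and non-decreasing $w:[0,1]\to[0,1]$,*
$$\sum_{i\in A}w(p_i)\le\sum_{i\in B_k}w(p_i)+\ell_k(A)-\ell_k.$$

The algorithm lists the following orders. Areas not mentioned come last, in increasing order.

1. A prefix of the pool of a plan. We try every prefix and every plan with $L\le n$ whose levels are non-decreasing in $k$ and lie in $\{y\delta,(y+1)\delta,\dots,(y+\lceil2\log n\rceil)\delta\}$ for some $y,\delta\in[n+1]$.
2. Any single area.
3. A *safe* set maximizing $\sum p_i$, in increasing order. A set is safe if, for every $h$, at most $h$ of its members have threshold at most $h$. Safe sets form a matroid, so we use the greedy basis.
4. For each power of two $h\le n$, the areas with $h\le c_i<2h$, in non-increasing order of $p_i$.

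There are $O(\log n)$ targets and $O(\log n)$ allowed levels, and hence $2^{O(\log n)}$ monotone assignments. So the list has polynomial length. The algorithm evaluates each order by the dynamic program of [11] and returns the best. Let $\mathrm{ALG}$ be its value. Clearly $\mathrm{ALG}\ge\max_ip_i$.

Replacing each $p_i$ by $\varepsilon+(1-2\varepsilon)p_i$ leaves the list unchanged, and all values are continuous in $\varepsilon$. We may therefore assume $0<p_i<1$.

For a pool, let $S_v$ and $g_v(\theta)$ be the sums of $\xi_i$ and of $\psi_i(\theta)$ over its first $v$ members. Define the event
$$\mathcal E(u,x)=\{S_u\ge x,\text{ and }S_v>-L\text{ for all }v<u\}.$$
Schedule the first $u$ members and suppose that $\mathcal E(u,s_k)$ occurs. None of them is blocked, so the lead ends at least at $s_k$, and the rest of $[k]$ follows. At that point at least $k$ areas have decided and the lead is positive, so $Y\ge k/2$. Since targets are powers of two, every listed plan satisfies
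$$\mathrm{ALG}\ge\frac14\sum_{k\in K}k\Pr(\mathcal E(u,s_k)).\tag{4}$$

The next lemma estimates these probabilities.

**Lemma 4.** *There is an absolute constant $\Lambda\ge2$ with the following property. Suppose that the first $t$ coins of a pool are good at $\theta>0$, and that an integer $s\ge1$ satisfies*
$$g_t'(\theta)\le s<g_t'(\theta)+1.\tag{5}$$
*Put $D=\theta g_t'(\theta)-g_t(\theta)$ and assume $\theta L\ge\max\{\Lambda,D/4\}$. Then there is a radius $r\in[0,\sqrt n]$ with $\theta r\lesssim\sqrt D\,e^{-\theta/4}$ such that*
$$\Pr(\mathcal E(u,x))\gtrsim\frac{e^{g_u(\theta)-\theta x}}{1+\bar\theta r}$$
*for every prefix length $u\in\{t-1,t,t+1\}$ and every integer $x\equiv u$ with $|x-s|\le3r$.*

Say that $\theta>0$ *fits* $s$ in a pool $B$ if the one-sided derivatives satisfy
$$\Psi_B'(\theta-)\le s<\Psi_B'(\theta+)+1.$$
In that case some prefix of good coins satisfies (5) and $g_t(\theta)=\Psi_B(\theta)$. To find it, take all coins with $\psi_i(\theta)>0$, and add coins with $\psi_i(\theta)=0$ as long as the tilted mean stays at most $s$. For this prefix, $D\le\theta s-\Psi_B(\theta)$.

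### 4.2 Areas That Follow

Fix a deterministic optimal eager strategy, and let $U$ be its number of followers. A target $k$ is *reached* if the lead ever equals $c_k$. Let $\rho_k$ be the probability of this event. If area $j$ follows, then every target $k\le j$ is reached, and these targets sum to at least $j$. Hence
$$E[U]\le\sum_kk\rho_k.\tag{6}$$

We first show that each run of the strategy determines a plan.

**Lemma 5.** *Fix a target $a$ and a run. For each reached target $k\ge a$, let $A_k$ be the areas of threshold at least $\ell_a$ that were free before the lead first equalled $c_k$. Put $s_k=S_{A_k}$. Then $s_k$ is non-decreasing in $k$, and $\ell_k(A_{k'})\le s_k$ for all reached targets $k,k'\ge a$.*

*Proof.* Let $j\le k$ satisfy $c_j\ge\ell_a$, and consider the run until the lead first equals $c_k$. Followers numbered at least $j$ saw distinct leads in $[c_j,c_k-1]$. Every other adopter outside $A_k$ lies in $[j-1]$. Therefore
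$$c_k\le s_k+(c_k-c_j)+|[j-1]\setminus A_k|.$$
Choosing $j\le a$ with $c_j-(j-1)=\ell_a$ gives $s_k\ge\ell_a$. This also covers the indices with $c_j<\ell_a$, so $\ell_k(A_k)\le s_k$.

If $k'<k$, then $A_{k'}\subseteq A_k$. If $k'>k$, then $A_{k'}\cap[k]=A_k\cap[k]$ by eagerness. In both cases $\ell_k(A_{k'})\le s_k$.

Finally, let $k'>k$. Between the first visits to $c_k$ and $c_{k'}$, at most $c_{k'}-c_k$ areas follow, and every free area has threshold above $c_k\ge\ell_a$. Thus $s_{k'}\ge s_k$. ∎

Define the concave function $f_k(\theta)=\theta\ell_k-\Psi_{B_k}(\theta)$ on $[0,\infty)$. Let $J_k$ be its supremum and $\theta_k$ its least maximizer, with $\theta_k=\infty$ if there is none. If $0<\theta_k<\infty$, then $J_k\le\theta_k\ell_k$ and $\theta_k$ fits $\ell_k$ in $B_k$.

By Lemma 3(a), $f_{k'}-f_k$ is nonnegative and non-decreasing for $k<k'$. So **both $J_k$ and $\theta_k$ are non-decreasing in $k$**. By Lemma 3(b), every set $A$ satisfies
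$$f_k(\theta)\le\theta\ell_k(A)-\Psi_A(\theta).\tag{7}$$

Call $k$ *easy* if $\theta_k\ell_k\le\Lambda$. Call it *hard* if $\Lambda<\theta_k\ell_k<\infty$ and $J_k\le4\ln n$.

**Lemma 6.** *(a) $\rho_k\le e^{-J_k}$. (b) If $k$ is easy, then $k\lesssim\mathrm{ALG}$. (c) If $\theta_k=\infty$, then $k\rho_k\le4\,\mathrm{ALG}$.*

*Proof.* (a) Use Lemma 5 with $a=k$, and tilt the areas of threshold at least $\ell_k$. By (7), the likelihood ratio (2) at the first visit to $c_k$ is at most $e^{-f_k(\theta)}$. Sum over histories and optimize $\theta$.

(b) Put $\theta=\Lambda/\ell_k\ge\theta_k$. Then $\Psi'_{B_k}(\theta+)\ge\ell_k$, so some prefix of good coins satisfies (5) with $s=\ell_k$, and $D\le\Lambda$. Apply Lemma 4 with $x=\ell_k$ and the $u\in\{t-1,t\}$ of the same parity. Since $g_u(\theta)\ge0$, the probability is $\Omega(1)$. Now use (4).

(c) Here $|B_k|\le\ell_k$, since otherwise $f_k\to-\infty$. If $|B_k|<\ell_k$, then $J_k=\infty$. If $|B_k|=\ell_k$, then $e^{-J_k}\le\prod_{i\in B_k}p_i$, and (4) applies with $u=\ell_k$. ∎

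A hard target can cost a factor $\sqrt{\log n}$. Paying this separately for each target would give $\log^{3/2}n$, so we treat nearby targets together. A *group* is a set $G$ of consecutive hard targets whose least member $a$ and largest member $b$ satisfy
$$J_b\le2J_a,\qquad\theta_b-\theta_a\le\frac{\bar\theta_a}{8\sqrt{1+J_b}}.$$
In particular $\theta_b\le2\theta_a$. A single hard target is a group.

**Lemma 7.** *Every group satisfies*
$$\sum_{k\in G}k\rho_k\lesssim\big(|G|+J_b-J_a+\sqrt{J_b}\,e^{-\theta_a/4}\big)\,\mathrm{ALG}.$$

*Proof.* Put $Z=J_b+\theta_b$ and $\kappa=1+\sqrt{J_b}\,e^{-\theta_a/4}$.

**Step 1: Reduction to one run.** In a run, let $K$ be the reached targets of $G$, with $A_k$ and $s_k$ as in Lemma 5. Define
$$\phi_k(\theta)=\psi_{A_k}(\theta)-\theta s_k,\qquad v_k=\exp\min\{\phi_k(\theta_a),\phi_k(\theta_b)\}.$$
Tilt all areas of threshold at least $\ell_a$, using $\theta_a$ or $\theta_b$ with equal probability. Let $Q$ be this mixture. By (2), a history $H$ ending at the first visit to $c_k$ has $\Pr(H)\le2Q(H)v_k$. Thus
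$$\sum_{k\in G}k\rho_k\le2E_Q\Big[\sum_{k\in K}kv_k\Big].$$
It suffices to bound the inner sum for each run with $K\ne\emptyset$. Fix such a run, and note that $a\in K$. Let $B$ be the pool of the plan $(\ell_a,K,s)$. By Lemma 5, every $A_k$ is feasible for this plan.

**Step 2: The two tilts represent the whole interval.** We claim that
$$v_k\lesssim e^{\phi_k(\theta)}+e^{-Z}\qquad\text{for all }\theta\in[\theta_a,\theta_b].\tag{8}$$
This is immediate if $\phi_k$ attains its minimum over the interval at an endpoint. Otherwise let $\theta$ be an interior minimizer. Then $\phi_k(\theta)=-d$, where $d=\sum_{i\in A_k}D_i(\theta)$.

Since $|(\ln\psi_i'')'|\le2$, Taylor's theorem and Lemma 2(a) give
$$\phi_k(\theta_a)\le-d+\frac{e^4(\theta_b-\theta_a)^2}{\theta\bar\theta}\,d\le-(1-\varepsilon)d,\qquad\varepsilon=\frac{\bar\theta}{\theta(1+J_b)}.$$
Here $\varepsilon\le1$ and $\varepsilon Z\le2$. Hence $\phi_k(\theta_a)\le2-\min\{d,Z\}$, which proves (8).

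Apply Lemma 4 to $B_b$ at $\theta_b$, with $x=s=\ell_b$ and $u\in\{t-1,t\}$. Removing one coin lowers $g_t(\theta_b)$ by at most $\theta_b$. So (4) gives
$$\sum_{k\in K}ke^{-Z}\le2be^{-Z}\lesssim\kappa\,\mathrm{ALG}.\tag{9}$$

**Step 3: The remaining targets have fitting tilts.** Call $k\in K$ *live* if
$$\max_{\theta\in[\theta_a,\theta_b]}\big(\theta s_k-\Psi_B(\theta)\big)<Z.$$
Dominance gives $\psi_{A_k}\le\Psi_B$, so (8) and (9) account for the targets that are not live.

Let $k$ be live, and let $\theta$ attain this maximum. We show that $\theta$ fits $s_k$ in $B$. Each of the two required inequalities follows from maximality, except at one endpoint.

If $\theta=\theta_a$, apply Lemma 3(b) with the weight $\psi'(\theta_a)\mathbf 1\{\psi(\theta_a)>0\}$. It gives
$$\Psi_B'(\theta_a-)\le\Psi_{B_a}'(\theta_a-)+s_a-\ell_a\le s_a\le s_k.$$

If $\theta=\theta_b$, note that $\theta\Psi_B'(\theta+)-\Psi_B(\theta)$ is the sum of $D_i(\theta)$ over the good coins of $B$. By Lemma 3(a), this is at least the corresponding sum for $B_b$, which is at least $J_b$. Therefore
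$$\theta_b\big(s_k-\Psi_B'(\theta_b+)\big)<Z-J_b=\theta_b,$$
as required.

The resulting prefix has $D<Z\le4\theta_a\ell_a$, so Lemma 4 applies with $L=\ell_a$. It supplies a radius $r_k$ with $\theta r_k\lesssim\sqrt Z\,e^{-\theta_a/4}\lesssim\kappa$.

Moreover, (7) gives $\theta_as_a-\Psi_B(\theta_a)\ge J_a$. Hence every live target satisfies $\theta_a(s_k-s_a)\le Z-J_a$, and so
$$0\le\bar\theta_a(s_k-s_a)\le J_b-J_a+2.\tag{10}$$

**Step 4: Covering the live targets.** Repeatedly choose a remaining live target $k$ of largest radius as a *center*. Remove the *cluster* $K'$ of remaining live targets $j$ with $|s_j-s_k|\le r_k$.

Fix a cluster, and let $\theta,t,r$ be the tilt, prefix length and radius of its center. The sequence $g_v(\theta)$ is unimodal in $v$, with a maximum at $t$. Also $|A_j|\equiv s_j$. By dominance, each $j\in K'$ therefore has a prefix length $u_j\in\{t-1,t,t+1\}$ with
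$$u_j\equiv s_j,\qquad\phi_j(\theta)\le g_{u_j}(\theta)-\theta s_j.$$

Put $\delta=\lfloor r/\log n\rfloor+1$ and $x_j=s_j+2(\delta-1)$. Then $|x_j-s_k|\le3r$. Also $\theta(x_j-s_j)\lesssim\kappa/\log n\lesssim1$, because $J_b\le4\ln n$. Lemma 4 gives
$$e^{\phi_j(\theta)}\lesssim(1+\bar\theta r)\Pr(\mathcal E(u_j,x_j)).$$

Round the levels $s_j$, $j\in K'$, up to multiples $s_j'$ of $\delta$. Then $s_j\le s_j'\le x_j$, and the plan $(\ell_a,K',s')$ is on the algorithm's list. The set $B$ is feasible for it, so its pool dominates $B$. The events $\mathcal E$ are increasing in every coin. Applying (4) to the three prefix lengths therefore yields
$$\sum_{j\in K'}je^{\phi_j(\theta)}\lesssim(1+\bar\theta_ar)\,\mathrm{ALG}.$$

The levels of any two centers differ by more than either radius. So the radii of the centers sum to at most the range of their levels plus one radius. By (10), the sum of $1+\bar\theta_ar$ over all clusters is $O(|G|+J_b-J_a+\kappa)$. Together with (8) and (9), this proves the lemma. ∎

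**Lemma 8.** $E[U]\lesssim\min\{\tau\sqrt{\log n},\log n\}\,\mathrm{ALG}$.

*Proof.* Let $p^*=\max_ip_i$.

**Case 1: $p^*<n^{-3}$.** Outcomes with at least two positive coins contribute at most $n^3(p^*)^2\le\mathrm{ALG}$. On any other outcome with $U>0$, the positive coin belongs to the first scheduled area. The eager strategy then collects followers in increasing order, after which its lead only falls. An order of kind 2 collects the same followers. Hence $E[U]\le2\,\mathrm{ALG}$.

**Case 2: $p^*\ge n^{-3}$.** By Lemma 6(a), targets with $J_k>4\ln n$ contribute at most $2n^{-3}\le2\,\mathrm{ALG}$ to (6). Discard them.

Each remaining target contributes $O(\sqrt{\log n})\,\mathrm{ALG}$, by Lemma 6 or by Lemma 7 for a singleton. Since $\rho_k$ depends only on $c_k$, targets sharing a threshold contribute at most twice the contribution of the largest one. This proves the bound $O(\tau\sqrt{\log n})\,\mathrm{ALG}$.

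For the logarithmic bound, each remaining target that is not hard, or has $J_k<1$, contributes $O(\mathrm{ALG})$. There are $O(\log n)$ targets in all. Split the others into classes $\lambda\le J_k<2\lambda$, where $\lambda=1,2,4,\dots$.

We claim that $\theta_k\ge\bar\theta_{k'}/16$ for $k<k'$ in one class. Put $\theta=\theta_{k'}$. By maximality there are weights $y_i\in[0,1]$ on $B_{k'}$ with
$$\sum y_i\psi_i'(\theta)=\ell_{k'},\qquad\sum y_i\psi_i(\theta)=\Psi_{B_{k'}}(\theta).$$
Thus $\sum y_iD_i(\theta)=J_{k'}$. Convexity of $\psi_i$ and Lemma 2(b) give
$$J_k\le f_{k'}(\theta_k)\le\theta_k\sum y_i\big(\psi_i'(\theta)-\psi_i'(0)\big)\le8\theta_kJ_{k'}/\bar\theta,$$
which proves the claim.

Let $\eta$ be the least $\bar\theta_k$ in the class. Cut $[\eta,\infty)$ into intervals of length $\eta/(16\sqrt\lambda)$. By monotonicity, the targets of the class whose tilts lie in one interval form a group.

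If $\eta<1/16$, all tilts in the class are at most $16\eta$, so there are $O(\sqrt\lambda)$ groups. Otherwise the intervals have length at least $1/(256\sqrt\lambda)$. In both cases, the sum of $\sqrt{J_b}\,e^{-\theta_a/4}$ over the groups of the class is $O(\lambda)$.

Now sum Lemma 7 over all groups. The terms $|G|$ total $O(\log n)$. The terms $J_b-J_a$ total at most $4\ln n$, by monotonicity. The last terms total $O(\sum\lambda)=O(\log n)$. ∎

### 4.3 Areas That Decide Freely

It remains to count free adopters. For a power of two $h$, let $V_h=\{i:p_i>\frac14,\ h\le c_i<2h\}$.

**Lemma 9.** *Under the eager strategy, the expected number of free areas in $V_h$ is $O(\mathrm{ALG})$.*

*Proof.* Assume $V_h\ne\emptyset$, so $\mathrm{ALG}\ge\frac14$. Evaluate all functions $\psi_i$ and $\Psi$ at $\theta=1/h$.

**Case 1: $\Psi_{[n]}\ge2$.** Let $k$ be the largest target with $c_k<2h$, so $|V_h|<2k$. By (7), $f_k(1/h)\le c_k/h-2<0=f_k(0)$. Concavity gives $\theta_k<1/h$, so $k$ is easy. Lemma 6(b) finishes this case.

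**Case 2: $\Psi_{[n]}<2$.** Let $A$ be the set of areas that have been free so far. The process $M=e^{\theta S_A-\Psi_A}$ is a nonnegative supermartingale starting at 1. A free area with $\psi_i<0$ lowers it by $M(1-e^{\psi_i})$ in conditional expectation.

When an area $i\in V_h$ is free, eagerness implies that the lead has never attained $c_i$. So fewer than $2h$ areas have followed. The lead exceeds $-2h$, whence $S_A>-4h$ and $M\ge e^{-6}$. Therefore
$$E\sum_{i\in V_h\text{ free}}\max\{1-e^{\psi_i},0\}\le e^6.$$

Let $m$ be the largest positive integer such that $m$ areas of $V_h$ have $\psi_i\ge-1/(2m)$, or 0 if there is none. All but at most $m$ members of $V_h$ have $1-e^{\psi_i}\ge1/(4m+4)$. The expected number of free members is thus $O(m+1)$.

It remains to show that $m\lesssim\mathrm{ALG}$. An order of kind 4 begins with $m$ such areas. Let $S_t$ and $g_t$ be the partial sums of their coins and of their $\psi_i$. Stop the martingale $e^{\theta S_t-g_t}$ at the first time $T$ with $S_T\in\{-h,2h\}$ or $T=m$. Since $g_T\ge-\frac12$,
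$$1\le e^{1/2}\big(e^{-1}+e^2\Pr(S_T\ne-h)\big).$$
So $S_T\ne-h$ with probability $\Omega(1)$. On this event none of the $m$ areas is blocked: either the lead stays above $-h$ throughout, or it attains $2h$ and all the remaining ones follow. Each area accepts with probability at least $\frac14$ given that it is not blocked. Hence $\mathrm{ALG}\gtrsim m$. ∎

**Proof of Theorem 1.** Consider the free areas with $p_i\le\frac14$. If a free area of threshold at most $h$ is scheduled at time $t$, it sees a lead above $-h$, so $t\le2Y+h$. Thus at most $2Y+h$ free areas have threshold at most $h$.

Deleting the $2Y$ lowest-numbered free areas with $p_i\le\frac14$ (or all of them, if there are fewer) therefore leaves a safe set. All members of a safe set are free when it is scheduled first in increasing order. By the order of kind 3, its total probability is at most $\mathrm{ALG}$. So the expected number of free adopters with $p_i\le\frac14$ is
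$$E\sum_{i\text{ free},\ p_i\le1/4}p_i\le\mathrm{ALG}+\tfrac12\mathrm{OPT}.$$

At most $\min\{\tau,1+\log n\}$ sets $V_h$ are nonempty. Lemmas 8 and 9 now give
$$\mathrm{OPT}\le\tfrac12\mathrm{OPT}+O\big(\min\{\tau\sqrt{\log n},\log n\}\big)\,\mathrm{ALG},$$
which proves the theorem. ∎

## A Missing Proofs

### A.1 Proof of Lemma 1

The remaining set and the lead form the state of a finite decision process. It therefore suffices to show that scheduling an area $i$ that would follow is always an optimal move.

Schedule $i$ now. Then imitate an imagined run of an optimal strategy from the original state, skipping $i$ when that strategy calls for it. In the imagined run, use the real coin of each area that is free in the real run, and draw the other coins privately.

Decisions are non-decreasing in the lead. By induction, the real lead exceeds the imagined lead until $i$ is called, and is at least the imagined lead afterwards. Every imagined adopter is therefore a real adopter. ∎

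### A.2 Proof of Lemma 2

Drop the subscript $i$. We have $D(\theta)=\int_0^\theta x\psi''(x)\,dx$ and $\psi''(x)=\cosh^{-2}(x-\beta/2)$. In particular $|(\ln\psi'')'|\le2$.

(a) On $[\theta-\bar\theta,\theta]$ we have $\psi''(x)\ge e^{-2}\psi''(\theta)$, and the integral of $x$ over this interval is at least $\theta\bar\theta/2$.

(b) Shifting by $\bar\theta/2$ gives
$$\int_0^\theta\psi''\le(1+e)\int_{\bar\theta/2}^\theta\psi''\le\frac{2(1+e)}{\bar\theta}D(\theta).$$

(c) For $x\in[\theta/2,\theta]$, both $x-\beta/2$ and $\theta-x$ are nonnegative. Hence $\psi''(x)\ge\psi''(\theta)\cosh^2(\theta-x)$, and
$$D(\theta)\ge\frac\theta2\,\psi''(\theta)\int_0^{\theta/2}\cosh^2y\,dy\ge\frac{\theta\sinh\theta}{8}\,\psi''(\theta).\qquad∎$$

### A.3 Proof of Lemma 3

Put $d_j=c_j-j+1$, so that $\ell_k(A)=\max_{j\le k}(d_j+|A\cap[j-1]|)$. If $d_j=\ell_k$ with $j\le k$, then a set with $\ell_k(A)=\ell_k$ avoids $[j-1]$. Its thresholds are therefore automatically at least $c_j\ge\ell_k$.

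(a) Run the two greedy scans together. Let $X$ and $X'$ be the current sets for $B_b$ and $B$, and assume inductively that $X\subseteq X'$. Suppose that the next area $i$ is accepted into $X$ but rejected from $X'$. Since $c_i\ge\ell_b\ge L$, there are $k\in K$ and $j$ with $i<j\le k$ and
$$d_j+|X'\cap[j-1]|=s_k.$$

Call an index $j'\le b$ *tight* if $d_{j'}+|X\cap[j'-1]|=\ell_b$. A tight index always exists, and tight indices stay tight during the scan. Let $j_0$ be the largest one. Acceptance of $i$ implies $j_0\le i$. Every area previously rejected from $X$ lies below a tight index, so $X'\setminus X\subseteq[j_0-1]$. As $j$ is not tight,
$$s_k=d_j+|X\cap[j-1]|+|X'\setminus X|<\ell_b+|X'\setminus X|=d_{j_0}+|X'\cap[j_0-1]|\le s_k,$$
a contradiction.

(b) Delete the $\ell_k(A)-\ell_k$ lowest-numbered members of $A$. Each count $|A\cap[j-1]|$ either drops by this amount or becomes zero. The remainder is thus feasible for $(\ell_k,\{k\},\ell_k)$ and is dominated by $B_k$. Each deleted area has weight at most 1. ∎

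### A.4 Proof of Lemma 4

Let $Q$ tilt the pool by $\theta$, and put $\sigma^2=g_t''(\theta)\le n$. By Lemma 2(c),
$$\theta^2\sigma^2\le8D\theta/\sinh\theta\lesssim De^{-\theta/2}.$$
Fix a large absolute constant $\sigma_0$. Set $r=\sigma$ if $\sigma\ge\sigma_0$, and $r=0$ otherwise. We first show that the event $W=\{x\le S_u\le x+1/\theta\}$ satisfies
$$Q(W)\ge\frac{\gamma}{1+\bar\theta r}\tag{11}$$
for an absolute constant $\gamma>0$ that does not depend on $\Lambda$.

**Case 1: $\sigma\ge\sigma_0$.** Under $Q$, the mean of $S_u$ is within 2 of $s$, and its variance is within 1 of $\sigma^2$. By (3), each integer $y\equiv u$ in $[x,x+\sigma]$ has $Q(S_u=y)\gtrsim1/\sigma$. The window defining $W$ contains at least $\max\{1,\frac12\min\{\sigma,1/\theta\}\}$ such integers. This gives (11).

**Case 2: $\sigma<\sigma_0$.** Here $x=s$. We claim that
$$Q(S_v=y)\gtrsim1\quad\text{whenever }v\le t,\ \ y\equiv v,\ \ g_v'(\theta)-1\le y\le v.\tag{12}$$
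The first $v$ coins have tilted rejection probabilities $\tilde q_i\le\frac12$. Their sum $\mu$ is at most $\sigma_0^2/2$, since $\psi_i''(\theta)\ge2\tilde q_i$. The event $S_v=y$ requires $F=(v-y)/2$ rejections, where $0\le F\le\mu+\frac12$. Choosing the rejecting coins one after another, and using $1-\tilde q_i\ge4^{-\tilde q_i}$, we get
$$Q(S_v=y)\ge\frac{4^{-\mu}}{F!}\prod_{j=0}^{F-1}\Big(\mu-\frac j2\Big)\ge\frac{4^{-\mu}2^{-F}}{F!}\gtrsim1.$$
This proves (12).

By (5), $s\le t$. If $u=t$, apply (12) directly. If $u=t\pm1$, parity gives $s\le t-1$. For $u=t-1$, apply (12) with $v=t-1$. For $u=t+1$, the probability $Q(S_{t+1}=s)$ is a weighted average of $Q(S_t=s-1)$ and $Q(S_t=s+1)$, and (12) covers both. This proves (11) in Case 2.

Finally, a good coin satisfies $E_Q[e^{-\theta\xi_i}]=e^{-\psi_i(\theta)}\le1$. So $e^{-\theta S_v}$ is a supermartingale under $Q$ for $v\le t$, and
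$$Q(S_v\le-L\text{ for some }v<u)\le e^{-\theta L}.$$
Since $\bar\theta r\lesssim\sqrt D\le2\sqrt{\theta L}$ and $\theta L\ge\Lambda$, a sufficiently large $\Lambda$ makes this at most half the bound in (11). On $W$, the likelihood ratio (2) is at least $e^{g_u(\theta)-\theta x-1}$. The lemma follows. ∎
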